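\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{Hiring and firing with revisable salary claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An employee who privately knows their production capacity submits a new non-negative salary claim at every date. The employer sees the capacity only as the drift of a Brownian motion, and may end the employment by rejecting a claim. Neither player can commit. For two positive capacities, and for any prior, discount rate and noise level, we find the limit, as the period length vanishes, of the set of perfect Bayesian equilibrium payoffs in which the strong type earns at least as much as the weak type. Its boundary is determined by a first-order differential equation. The best payoff of the strong type is approached by equilibria without firing, built on high-water-mark bonuses. For an arbitrary compact set of positive capacities we consider equilibria that do not depend on the prior, with unrestricted beliefs off the path. Letting first the period length and then the discount rate vanish, we obtain the least cost of signaling each capacity in closed form. It depends on the other capacities only through the lowest one.
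\end{abstract}

\section{Introduction}

A salary claim says something about the person who makes it. In the hiring-and-firing game of Ekstr\"om and Tolonen-Weckstr\"om \cite{ET}, a high claim is credible because it cannot be withdrawn, so a weak employee who makes it is likely to be fired. If claims can be revised, this discipline disappears. A weak employee may then ask for a high salary while the results are good, and back down before being fired. It is no longer clear how much of their capacity a strong employee can turn into income, or by which means.

We answer these questions in the following game.
\begin{itemize}
\item[(i)] The employee (Player 1) knows their capacity $\mu>0$. The employer (Player 2) knows only its distribution.
\item[(ii)] At each of the dates $0,\delta,2\delta,\dots$, Player 1 claims a salary in $[0,\infty)$ for the coming period.
\item[(iii)] Player 2 either accepts the claim or fires Player 1 for good.
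\item[(iv)] During the employment, Player 2 pays the salary and collects the publicly observed revenues $X_t=\mu t+\sigma W_t$.
\end{itemize}

Our main result, Theorem~\ref{main}, concerns two capacities $\mu_0<\mu_1$. It identifies the limit as $\delta\to0$ of the set of perfect Bayesian equilibrium (PBE) payoffs in which the strong type earns at least as much as the weak type. The discount rate is fixed, and strategies may be randomized and depend on the whole history. The theorem also gives the best payoff of the strong type over all PBEs, together with a pay scheme that delivers it in the limit. The employee gives up the base salary and claims a bonus whenever their track record reaches a new maximum. After a sufficiently large drawdown, the weak type almost certainly concedes and settles for the salary $\mu_0$. The strong type continues with bonuses paid at the upper barrier of a doubly reflected process. Thus performance pay arises without contracts and without moral hazard, and nobody is fired.

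Theorem~\ref{many} treats any compact set of capacities with minimum $\mu_0>0$, and strategies that form an equilibrium for every prior. If first $\delta\to0$ and then the discount rate tends to zero, the least total income that a type $\nu>\mu_0$ loses relative to full information tends to
\begin{equation}\label{Lambda}
\Lambda(\nu)=\frac{\nu\log(\nu/\mu_0)-\nu+\mu_0}{(\nu-\mu_0)^2/(2\sigma^2)}.
\end{equation}
This is a ratio of two relative entropy rates. The numerator compares Poisson processes with intensities $\nu$ and $\mu_0$, and the denominator compares the two revenue processes.

Job market signaling goes back to \cite{S}, and self-selection through deferred, test-dependent pay appears in \cite{GW}. Dynamic signaling with public news is studied in \cite{BI} and \cite{DG}, where the informed player signals by staying in the market or by delaying a sale. For repeated signaling without news, \cite{K} constructs least-cost separating equilibria. These rely on the threat that a type which has been ruled out regains positive probability. When such threats are forbidden, \cite{St} shows, under monotonicity assumptions and with a myopic receiver, that signaling must take the form of attrition of the lowest type. The equilibria of Theorem~\ref{main} have this form, and the theorem shows that forbidding the threats leaves our limit set unchanged. Theorem~\ref{many} does use them. General descriptions of equilibrium payoffs under persistent private information, such as \cite{Ha} and \cite{P}, concern arbitrarily patient players and have no exogenous news about the type. We know of no earlier description for the present game.

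Several of our tools come from contract theory. Self-enforcing wages are studied in \cite{TW} and \cite{FL}, and payments at a reflecting barrier are familiar from the moral hazard model of \cite{DS}. Pairs of continuation values for two types are used as a state variable in \cite{CWY}, where the principal can commit. Our bound on all equilibria follows the recursive approach of \cite{APS}; see \cite{Sa} for its continuous-time form. The additional difficulty here is that the claims themselves move the employer's belief. The differential equation for the drawdown is of the kind met in optimal stopping of the maximum process \cite{Pe}.

Section~\ref{setup} defines the game, and Section~\ref{filter} contains preliminaries. In Section~\ref{two} we construct a candidate for the payoff set and then verify it. Section~\ref{ext} treats general sets of capacities.

\section{Set-up}\label{setup}

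Let $\Theta\subset(0,\infty)$ be compact, with $\mu_0=\min\Theta$. The capacity $\mu$ takes values in $\Theta$ and is independent of the Brownian motion $W$, and $X_t=\mu t+\sigma W_t$ with $\sigma>0$. Fix a discount rate $r>0$ and a period length $\delta>0$, and write $t_n=n\delta$ and $\beta=e^{-r\delta}$.

A history $h$ at date $n$ consists of the accepted claims $C_0,\dots,C_{n-1}$ and the path of $X$ on $[0,t_n]$. A strategy of Player 1 is a probability kernel $a(dc\,|\,\mu,h)$ on $[0,\infty)$. A strategy of Player 2 is a measurable acceptance probability $\alpha(h,c)$. If $\tau$ is the first date at which a claim is rejected, the payoffs are
\[
u(\nu)=(1-\beta)\,\E\Big[\sum_{n<\tau}\beta^nC_n\,\Big|\,\mu=\nu\Big]
\qquad\text{and}\qquad
(1-\beta)\,\E\Big[\sum_{n<\tau}\beta^n(\mu-C_n)\Big].
\]
These are discounted incomes multiplied by $r$, so a permanent salary $c$ is worth $c$. We write $U^\nu(h)$ and $U^\nu(h,c)$ for the continuation payoffs of type $\nu$ just before and just after a claim is made. A belief system measurably assigns distributions $\Pi(h)$ and $\Pi(h,c)$ on $\Theta$ to these two moments.

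\begin{definition}
Two strategies and a belief system form a perfect Bayesian equilibrium if the following hold.
\begin{itemize}
\item[(A)] Rationality: the continuation strategy of every type is optimal after every $h$, and that of Player 2 is optimal under $\Pi(h,c)$ after every $(h,c)$.
\item[(B)] Bayesian updating: the initial belief is the prior. For every $h$, $\Pi(h,\cdot)$ is a version of the conditional law of $\mu$ given the claim, computed from $\Pi(h)$ and $a$. The belief at the next date is obtained from $\Pi(h,c)$ and the increment of $X$ by Bayes' formula.
\end{itemize}
The PBE has non-increasing supports if $\Pi(h,c)\ll\Pi(h)$ for all $h$ and $c$.
\end{definition}

The last property is the condition ``never dissuaded once convinced'' of \cite{OR}.

\begin{lemma}\label{basic}
In every PBE, and both at $h$ and at $(h,c)$,
\[\int U^\nu\,\Pi(d\nu)\le\int\nu\,\Pi(d\nu).\]
Moreover, $U^\nu(h)\ge\mu_0$ for all $\nu$ and $h$.
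\end{lemma}

\begin{proof}
Player 2 can secure zero, and the two payoffs add up to at most the expected capacity. This gives the first inequality. A claim $c<\mu_0$ is always accepted, because accepting it and firing at the next date yields a positive payoff. Player 1 can repeat such a claim forever, which gives the second inequality.
\end{proof}

\section{Filtering and pay processes}\label{filter}

Fix $\mu_1\in\Theta$ with $\Delta:=\mu_1-\mu_0>0$, and use the index $i$ for type $\mu_i$. Put
\[
\omega=\frac\Delta\sigma,\qquad \theta=\sqrt{1+\frac{8r}{\omega^2}},\qquad
Y_t=y_0+\frac{\omega}{2\sigma}\Big(X_t-\frac{\mu_0+\mu_1}2t\Big),\qquad
\pi(y)=\frac{e^y}{e^y+e^{-y}}.
\]
If the prior gives probability $p=\pi(y_0)$ to $\mu_1$ and $1-p$ to $\mu_0$, then $\pi(Y_t)$ is the probability of $\mu_1$ given the revenues alone.

Payoffs do not depend on the unit of time. Until Section~\ref{ext} we choose it so that $\omega=2$. Then $\theta^2=1+2r$, and $Y$ has unit variance and drift $+1$ under $\P_1$ and $-1$ under $\P_0$. The discounted generators are
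\[\mathcal L_1f=\tfrac12f''+f'-rf,\qquad \mathcal L_0f=\tfrac12f''-f'-rf.\]
Let $\E^*$ refer to the law under which $Y$ has no drift. If $F\ge0$ depends on the revenues of one period and $\xi$ is the increment of $Y$ over that period, then
\begin{equation}\label{girsanov}
\beta\,\E_1[F]=e^{-\theta^2\delta/2}\E^*[e^{\xi}F],\qquad
\beta\,\E_0[F]=e^{-\theta^2\delta/2}\E^*[e^{-\xi}F].
\end{equation}

We design salaries in continuous time. A \emph{pay process} $K$ is a continuous, non-decreasing and non-anticipating functional of $X$; a salary $C$ corresponds to $dK=rC\,dt$. Its \emph{value} to type $\nu$ at time $t$ is $\E_\nu[\int_t^\infty e^{-r(s-t)}dK_s\,|\,\F_t]$, where $(\F_t)$ is generated by $X$. Conditional expectations are taken over the future increments, so they are defined for every past path. All error estimates below are uniform in time and in the past path.

\begin{lemma}\label{disc}
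Suppose that $K$ has bounded values and that $\E_\nu[(K_{t+\delta}-K_t)^4|\F_t]=O(\delta^2)$, uniformly in $\nu$. Define the instalments $\kappa_0=0$ and $\kappa_n=\min\{K_{t_n}-K_{t_{n-1}},\delta^{1/4}\}$. Then, uniformly in $\nu$ and in stopping dates $n\le N\le\infty$,
\[
\E_\nu\Big[\sum_{n\le j<N}\beta^{j-n}\kappa_j-\int_{t_n}^{t_N}e^{-r(s-t_n)}dK_s\,\Big|\,\F_{t_n}\Big]=O(\delta^{1/4}).
\]
\end{lemma}

\begin{proof}
Summing over $n<j\le N$ instead changes the sum by at most $2\delta^{1/4}$. The truncation removes $O(\delta^2/\delta^{3/4})$ per period in expectation, hence $O(\delta^{1/4})$ in total. Delaying the pay by at most one period costs $O(\delta)$.
\end{proof}

We will reflect Brownian motions in an interval $[0,d]$, writing $R_t=R_0+Y_t-Y_0+L^0_t-L_t$, where $L^0$ increases only at $0$ and $L$ only at $d$. Increments of $R$ are bounded by the oscillation of $Y$. Hence It\^o's formula $2d\,dL=2R\,dY+dt-d(R^2)$ shows that $L$ satisfies the moment condition of Lemma~\ref{disc}. So does the running maximum of $Y$. The lemma therefore applies to all pay processes used below.

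\section{The equilibrium payoffs}\label{two}

Let $\Theta=\{\mu_0,\mu_1\}$ and $p=\pi(y_0)\in(0,1)$. We identify a belief with the probability of $\mu_1$. Subsections~\ref{employee} and \ref{employer} construct the candidate pay schemes, and Subsection~\ref{verif} proves that they describe the equilibrium payoffs.

\subsection{The employee's perspective}\label{employee}

Suppose that the strong type wants to shake off the weak type. The pay must then be worth only $\mu_0$ to an imitator, who is free to give up at any time and take the salary $\mu_0$. It must also never be worth more than $\mu_1$ to the strong type, or the employer would fire. This suggests reflecting $Y$ in an interval, with the first constraint binding at the bottom, and the second binding at the top, where bonuses are paid.

Let $d>0$ be the unique solution of
\begin{equation}\label{d}
e^d\big(\cosh\theta d+\theta^{-1}\sinh\theta d\big)=\mu_1/\mu_0,\qquad\text{and put}\quad S=\mu_0e^{2d}.
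\end{equation}
For $0\le x\le d$, define
\[
v_1(x)=Se^{-x}\big(\cosh\theta x+\theta^{-1}\sinh\theta x\big),\qquad
v_0(x)=\mu_0e^{x}\big(\cosh\theta x-\theta^{-1}\sinh\theta x\big).
\]
Then $\mathcal L_iv_i=0$, $v_0(0)=\mu_0$, $v_1(0)=S$, $v_1(d)=\mu_1$ and
\begin{equation}\label{vprime}
v_1'(x)=\frac{\theta^2-1}\theta Se^{-x}\sinh\theta x,\qquad
v_0'(x)=\frac{\theta^2-1}\theta\mu_0e^{x}\sinh\theta x.
\end{equation}
In particular, $v_i'(0)=0$ and $v_0'(d)=v_1'(d)=:k_*$.

The \emph{corridor scheme} reflects $Y$ in $[0,d]$, starting from $R_0=0$, and pays $K=k_*L$. By It\^o's formula, its value to type $i$ is $v_i(R_t)$. Initially it is thus worth $\mu_0$ to the weak type and $S$ to the strong type.

Let $G=v_1-v_0$. By \eqref{vprime}, $G'>0$ on $(0,d)$ and $G'(0)=G'(d)=0$, so $0<G<\Delta$. We will also use
\begin{equation}\label{ids}
\theta\coth(\theta x)\,G'=G''+v_0'+v_1'=2rG-v_0'-v_1',\qquad v_0'\ge2(v_0-\mu_0).
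\end{equation}
The identities follow from \eqref{vprime}, and the inequality by integrating $v_0''\ge2v_0'$.

\subsection{The employer's perspective}\label{employer}

The corridor scheme leaves the employer a profit. At position $x$ and with belief $\pi(z)$, this profit is
\[
g(x,z)=\pi(z)(\mu_1-v_1(x))+(1-\pi(z))(\mu_0-v_0(x))
=\pi(z)(\Delta-G(x))-(v_0(x)-\mu_0).
\]
The strong type can recover it by pooling with the weak type at first. Given an initial mark $z\ge y_0$, let $Z_t=z\vee\max_{s\le t}Y_s$. We look for a scheme that pays only when $Z$ increases, and that switches to the corridor scheme when the drawdown $Z-Y$ reaches a level $\ell(Z)$.

Write $b(z)=z-\ell(z)$ and $\gamma(z)=g(\ell(z),z)$. For $b(z)\le y\le z$, our candidate values are
\begin{align*}
w_1(y,z)&=v_1(y-b(z))+\gamma(z)\,e^{z-y}\,\frac{\sinh\theta(y-b(z))}{\sinh\theta\ell(z)},\\
w_0(y,z)&=v_0(y-b(z))+\gamma(z)\,e^{y-z}\,\frac{\sinh\theta(y-b(z))}{\sinh\theta\ell(z)}.
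\end{align*}
They solve $\mathcal L_iw_i=0$ in $y$, and equal $S$ and $\mu_0$ at $y=b(z)$. With $D(z)=G(\ell(z))$, the values $H_i(z):=w_i(z,z)=v_i(\ell(z))+\gamma(z)$ at the mark are
\begin{equation}\label{H}
H_0=\mu_0+\pi\,(\Delta-D),\qquad H_1=\mu_1-(1-\pi)(\Delta-D).
\end{equation}
Thus the employer breaks even at the mark.

The bonus per unit increase of $Z$ must be
\begin{equation}\label{k}
k(z)=-\partial_zw_i(z,z)=v_i'(\ell)+\gamma\,\big(\theta\coth\theta\ell+(-1)^i\big)-H_i'(z),
\end{equation}
and it must be the same for both types. Since $H_1-H_0=D$, this is the equation
\begin{equation}\label{ode}
\ell'(z)=1-\frac{2g(\ell(z),z)}{G'(\ell(z))}.
\end{equation}

\begin{lemma}\label{odelemma}
Equation \eqref{ode} has exactly one solution $\ell:\mathbb R\to(0,d)$. It satisfies $0<\ell'<1$ and $\gamma>0$. The function $k$ is positive, and bounded on every half-line $[z,\infty)$. For $b(z)\le y\le z$ we have $w_0\ge\mu_0$, $S\le w_1\le\mu_1$ and
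\begin{equation}\label{profit}
\pi(y)(\mu_1-w_1(y,z))+(1-\pi(y))(\mu_0-w_0(y,z))\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{ode} reads $D'=N(D,z)$, where $N(G(x),z)=G'(x)-2g(x,z)$. The function $N$ is bounded and continuous on $[G(0),G(d)]\times\mathbb R$. It is negative at $G(0)$ and positive at $G(d)$. In the interior it is smooth, and \eqref{ids} gives
\begin{equation}\label{N}
N_D=\theta\coth\theta x+\tanh z>\theta-1>0,\qquad N_z=-2\pi'(z)(\Delta-D)<0.
\end{equation}
By the signs at the endpoints, a solution started in the interior at $z=n$ stays there for all $z\le n$. These solutions are uniformly Lipschitz, so a subsequence converges as $n\to\infty$ to a solution on $\mathbb R$. It cannot touch an endpoint, since its derivative would vanish there. Two distinct solutions would separate exponentially by \eqref{N}, which proves uniqueness.

We have $D''=N_DD'+N_z$. If $D'\le0$ at some point, then $D'$ is negative and decreasing from there on. This is impossible as $D$ is bounded, so $\ell'>0$.

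At a point where $\gamma\le0$ we have $\ell'\ge1$ and $\pi(\Delta-D)\le v_0-\mu_0$. Then, by \eqref{ids},
\[
\gamma'=2\pi(1-\pi)(\Delta-D)-\big(\pi v_1'+(1-\pi)v_0'\big)\ell'\le-\pi v_1'<0.
\]
So $\gamma<0$ and $\ell'>1$ from there on, which is again impossible. Hence $\gamma>0$ and $\ell'<1$, and therefore $w_0\ge\mu_0$ and $w_1\ge S$.

By \eqref{H} and \eqref{ids}, $H_0'\le2(H_0-\mu_0)\le v_0'(\ell)+2\gamma$. Thus $k\ge\gamma(\theta\coth\theta\ell-1)>0$. The bound on $k$ holds because $\ell$ is increasing and $D'$ is bounded.

Finally, $f(y)=e^y(\mu_1-w_1)+e^{-y}(\mu_0-w_0)$ satisfies $f''-\theta^2f=-2r(\mu_1e^y+\mu_0e^{-y})<0$, so it has no negative interior minimum. Since $f(b(z))>0$ and $f(z)=0$, we obtain \eqref{profit}, and with it $w_1\le\mu_1$.
\end{proof}

Note that $b$ is an increasing bijection of $\mathbb R$. For $b(z)\le y_0\le z$, the \emph{high-water-mark scheme} pays $dK_t=k(Z_t)\,dZ_t$ until
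\[\rho=\inf\{t\ge0:Y_t\le b(Z_t)\},\]
and then starts the corridor scheme. By It\^o's formula and \eqref{k}, its value to type $i$ before $\rho$ is $w_i(Y_t,Z_t)$.

\subsection{Verification}\label{verif}

For $b(z)\le y\le z$, define
\[
\Phi(y,z)=e^{y-z}w_1(y,z)-e^{z-y}w_0(y,z)=e^{y-z}v_1(y-b(z))-e^{z-y}v_0(y-b(z)).
\]
Let $\mathcal E$ be the set of pairs $(u_0,u_1)$ with $\mu_0\le u_0\le u_1$ such that
\begin{gather}
pu_1+(1-p)u_0\le p\mu_1+(1-p)\mu_0,\label{E1}\\
e^{y_0-z}u_1-e^{z-y_0}u_0\le\Phi(y_0,z)\qquad\text{for all }z\in[y_0,b^{-1}(y_0)].\label{E2}
\end{gather}

\begin{theorem}\label{main}
Let $\Theta=\{\mu_0,\mu_1\}$ with $0<\mu_0<\mu_1$, and let $p\in(0,1)$ and $r,\sigma>0$.
\begin{itemize}
\item[(a)] There is a constant $A$, independent of $p$ and of $\delta\le1$, with the following property. If $(u_0,u_1)$ are the payoffs of the two types in a PBE, then $u_0,u_1\ge\mu_0$, \eqref{E1} holds, and $(u_0,u_1-A\sqrt\delta)$ satisfies \eqref{E2}.
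\item[(b)] Every point of $\mathcal E$ is the limit as $\delta\to0$ of payoffs of PBEs that have $u_1>u_0$, non-increasing supports and no firing on the equilibrium path.
\end{itemize}
Hence the set of PBE payoffs with $u_1\ge u_0$ converges to $\mathcal E$ in the Hausdorff distance, whether or not non-increasing supports are required. The supremum of $u_1$ over all PBEs converges to
\begin{equation}\label{best}
H_1(y_0)=p\mu_1+(1-p)\mu_0+(1-p)\,G(\ell(y_0)),
\end{equation}
which is the value of the high-water-mark scheme with initial mark $z=y_0$.
\end{theorem}

The proof of (a) rests on a one-period estimate. Put
\[\chi(x)=Se^x-\mu_0e^{-x}=2\mu_0e^d\sinh(x+d),\qquad \chi^-=\max\{-\chi,0\}.\]
Call $f:\mathbb R\to\mathbb R$ \emph{admissible} if it is $C^1$ and piecewise $C^2$, if $f$ and $f'$ grow at most exponentially, and if $f''-\theta^2f\le2r\chi^-$ almost everywhere.

\begin{lemma}\label{onestep}
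There is a constant $A_0$, depending only on $\mu_0$, $\mu_1$ and $\theta$, such that the following holds in every PBE with $\delta\le1$. Let $x\in[-d,0]$ and $M\ge0$, and let $f$ be admissible with $f(x)\ge0$. Suppose that every history $h'$ following $(h,c)$ at the next date satisfies $U^1(h')\le\mu_1$ and
\[e^{x+\xi}(U^1(h')-M)-e^{-x-\xi}U^0(h')\le f(x+\xi),\]
where $\xi$ is the increment of $Y$. Then
\[e^x\big(U^1(h,c)-\beta M-A_0\delta^{3/2}\big)-e^{-x}U^0(h)\le f(x).\]
\end{lemma}

\begin{proof}
Since $\chi^-$ is non-increasing and vanishes at $-d$, It\^o's formula gives
\[
e^{-\theta^2\delta/2}\E^*[f(x+\xi)]-f(x)\le r\int_0^\delta\E^*[\chi^-(-d+Y_t-Y_0)]\,dt\le e^{-d}A_0\delta^{3/2}
\]
for a suitable $A_0$. Let $\tilde U^i=(1-\beta)c+\beta\E_i[U^i(h')]$ be the payoff of type $i$ if $c$ is accepted. By \eqref{girsanov}, and since $e^xc\le e^{-x}c$,
\[e^x\tilde U^1-e^{-x}\tilde U^0\le f(x)+e^x(\beta M+A_0\delta^{3/2}).\]
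The right-hand side is non-negative, so the left-hand side may be multiplied by $\alpha=\alpha(h,c)$. It remains to note that $U^1(h,c)=\alpha\tilde U^1$ and $U^0(h)\ge\alpha\tilde U^0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The first two assertions in (a) follow from Lemma~\ref{basic}. The rest of the proof has four parts.

\medskip\noindent{\bf A bound for all beliefs.}
This part is valid for any $\Theta$ that contains $\mu_1$ and has minimum $\mu_0$. Fix a PBE. Call a history \emph{relevant} if its belief is carried by $\{\mu_0,\mu_1\}$ and gives positive mass to $\mu_1$. At such a history, $U^0\ge\mu_0$ and $U^1\le\mu_1$ by Lemma~\ref{basic}.

Let $\phi(x)=e^xv_1(\bar x)-e^{-x}v_0(\bar x)$, where $\bar x$ is the point of $[0,d]$ nearest to $x+d$. By \eqref{vprime}, $\phi$ is $C^1$. On $[-d,0]$ it equals $2\mu_0e^d\theta^{-1}\sinh\theta(x+d)\ge0$. To the left of this interval it equals $\chi$, and to the right it is positive with $\phi''=\phi$. Hence $\phi$ is admissible.

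Let $M_1\in[0,\mu_1]$ be the least $M\ge0$ such that
\begin{equation}\label{first}
e^x(U^1-M)-e^{-x}U^0\le\phi(x)
\end{equation}
for all $x\in[-d,0]$ and all relevant histories. The cases $x=-d$ and $x=0$ read
\[U^1-M-S\le e^{2d}(U^0-\mu_0)\qquad\text{and}\qquad U^1-M-\mu_1\le U^0-v_0(d).\]
Since $U^0-\mu_0\ge0$ and $U^1-M-\mu_1\le0$, they imply \eqref{first} for $x<-d$ and for $x>0$, respectively.

At a relevant history $h$, almost every claim $c$ of the strong type satisfies $U^1(h,c)=U^1(h)$ and leads to relevant histories. Lemma~\ref{onestep} therefore gives $M_1\le\beta M_1+A_0\delta^{3/2}$. Choose $A$ so that $A_0\delta^{3/2}/(1-\beta)\le A\sqrt\delta$ for all $\delta\le1$. Then
\begin{equation}\label{ratio}
U^1\le e^{2d}U^0+A\sqrt\delta\qquad\text{at every relevant history.}
\end{equation}

\medskip\noindent{\bf A bound that depends on the belief.}
With $b=b(z)$ and $\ell=\ell(z)$, we have
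\begin{equation}\label{cauchy}
\Phi(y,z)=\chi(-\ell)\cosh\theta(y-b)+\chi'(-\ell)\,\theta^{-1}\sinh\theta(y-b).
\end{equation}
Both coefficients are positive, and replacing $\theta$ by $1$ on the right gives $\chi(y-z)$. So $\Phi(y,z)\ge\chi(y-z)>0$ for $b\le y\le z$. Extend $\Phi$ by
\[
\Phi(y,z)=\chi(y-z)\quad(y<b),\qquad \Phi(y,z)=e^{y-z}H_1(y)-e^{z-y}H_0(y)\quad(y>z).
\]
We will twice use the following implication, in which the hypotheses force $q_1\le0$:
\begin{equation}\label{trick}
q_1\le q_0,\quad e^yq_1+e^{-y}q_0\le0,\quad y\ge z\quad\Longrightarrow\quad e^{y-z}q_1-e^{z-y}q_0\le0.
\end{equation}

We first show that $x\mapsto\Phi(z+x,z)$ is admissible. The derivative is continuous at $y=b$ by \eqref{cauchy}, and at $y=z$ because the two expressions in \eqref{k} agree. The differential inequality is clear for $y<z$. For $y>z$,
\[\tfrac12(\Phi_{yy}-\theta^2\Phi)=e^{y-z}q_1-e^{z-y}q_0,\qquad q_i:=\mathcal L_iH_i(y).\]
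Since $e^yH_1+e^{-y}H_0=\mu_1e^y+\mu_0e^{-y}$, we have $e^yq_1+e^{-y}q_0=-r(\mu_1e^y+\mu_0e^{-y})<0$. Moreover, \eqref{H}, \eqref{N} and \eqref{k} give
\[
D''+H_0'+H_1'=\theta\coth(\theta\ell)\,D',\qquad
H_0'+H_1'=v_0'+v_1'+2\gamma\theta\coth\theta\ell-2k,
\]
where now $\ell=\ell(y)$. Adding these and using $D'+2\gamma=G'(\ell)$ and \eqref{ids}, we obtain
\[2(q_1-q_0)=D''+2(H_0'+H_1')-2rD=-2k<0.\]
Admissibility follows from \eqref{trick}.

Let $M_2\in[0,\mu_1]$ be the least $M\ge0$ such that
\begin{equation}\label{second}
e^{y-z}(U^1(h)-M)-e^{z-y}U^0(h)\le\Phi(y,z)
\end{equation}
for all $h$, $y$ and $z$ with $0<\Pi(h)\le\pi(y)$ and $b(z)\le y\le z$. The last restriction can be dropped. If $y<b(z)$, use \eqref{second} with $b^{-1}(y)<z$ in place of $z$, together with $U^0\ge\mu_0$. If $y>z$, apply \eqref{trick} to $q_1=U^1-M-H_1(y)$ and $q_0=U^0-H_0(y)$. Here $q_1\le q_0$ is \eqref{second} with $z=y$. The second hypothesis follows from Lemma~\ref{basic}, whose first inequality persists when $\Pi(h)$ is raised to $\pi(y)$, because $U^1\le\mu_1$ and $U^0\ge\mu_0$.

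Now fix $h$, $y$ and $z$ with $0<\Pi(h)\le\pi(y)$ and $b(z)\le y\le z$. The posterior has mean $\Pi(h)$, so the set of claims $\mathcal C=\{c:\Pi(h,c)\le\Pi(h)\}$ has positive probability. There are two cases.
\begin{itemize}
\item The strong type uses $\mathcal C$ with positive probability. Then some $c\in\mathcal C$ has $U^1(h,c)=U^1(h)$ and $\Pi(h,c)>0$. Its successors satisfy $0<\Pi(h')\le\pi(y+\xi)$. By Lemma~\ref{onestep} with $x=y-z$, \eqref{second} holds with $M=\beta M_2+A_0\delta^{3/2}$.
\item Only the weak type uses $\mathcal C$. Then the weak type has an optimal claim with $\Pi(h,c)=0$, so $U^0(h)=\mu_0$ by Lemma~\ref{basic}. By \eqref{ratio}, $U^1(h)\le S+A\sqrt\delta$. Since $\Phi(y,z)\ge\chi(y-z)$, \eqref{second} holds with $M=A\sqrt\delta$.
\end{itemize}
Thus $M_2\le\max\{A\sqrt\delta,\,\beta M_2+A_0\delta^{3/2}\}$, and so $M_2\le A\sqrt\delta$. At the initial history, this is (a).

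\medskip\noindent{\bf Construction of the claims.}
Let $P_*=(\mu_0,\mu_0)$ and $P(z)=(w_0,w_1)(y_0,z)$. Since $\Phi>0$, we have $w_1>w_0$. The vector $P(z)-P_*$ is continuous in $z$, and it is vertical at $z=b^{-1}(y_0)$. Hence every $u\in\mathcal E$ has the form
\[u=P_*+\lambda(P(z)-P_*)+(B,B),\qquad \lambda,B\ge0,\]
where $B=0$ or $z=y_0$. Inequality \eqref{E2} for this $z$ gives $\lambda\le1$. Moving $u$ slightly towards $P_*$ and perturbing $z$, we may assume in the proof of (b) that $0<\lambda<1$, that $b(z)<y_0$, and that \eqref{E1} is strict. Then $u_1>u_0$.

We insert short pauses in the high-water-mark scheme with initial mark $z$. For $j\ge0$, let $\rho_j$ be the first time $t\ge\rho$ with $Y_t\le Y_\rho-j$. The pauses are the intervals $[\rho_j,\rho_j+\delta^{1/8}]$. During them we put $R=0$, and between them the corridor scheme runs afresh from $0$. The process $R$ is continuous, since the reflected process is at $0$ whenever $Y$ reaches a new minimum. Let
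\[
d\bar K=\lambda\,dK+(1-\lambda)r\mu_0\,dt\ \text{ outside the pauses},\qquad d\bar K=0\ \text{ in the pauses}.
\]
Let $\bar w^i_t$ equal $(1-\lambda)\mu_0+\lambda w_i(Y_t,Z_t)$ before $\rho$, and $(1-\lambda)\mu_0+\lambda v_i(R_t)$ afterwards. By It\^o's formula,
\begin{equation}\label{mart}
e^{-rt}\bar w^i_t+\int_0^te^{-rs}\big(d\bar K_s+r\bar w^i_s\mathbf 1_{\{s\text{ in a pause}\}}\,ds\big)
\end{equation}
is a $\P_i$-martingale. The expected discounted number of future pauses is bounded, so the value of $\bar K$ is $\bar w^i_t-O(\delta^{1/8})$.

Take the instalments $\kappa_n$ of $\bar K$, but put $\kappa_0=B$, and $\kappa_n=0$ if $t_n$ lies in a pause. The latter change costs at most $\delta^{1/4}$ per pause. By Lemma~\ref{disc}, the instalments from date $n$ on are worth
\begin{equation}\label{approx}
\bar w^i_{t_n}+B\mathbf 1_{\{n=0\}}+o(1)
\end{equation}
to type $i$ as $\delta\to0$.

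We now top up the instalments to make the weak type exactly indifferent at certain dates. Call $n$ an \emph{exit date} if $(t_{n-1},t_n]$ contains some $\rho_j$. Let $\underline V_n=\mu_0$ at exit dates and $\underline V_n=\mu_0+\delta^2$ at other dates. Let $V$ be the value under $\P_0$ of collecting the instalments and stopping optimally with reward $\underline V$, so that
\[V_n=\max\{\underline V_n,\ \kappa_n+\beta\E_0[V_{n+1}|\F_{t_n}]\}.\]
Define the claims $C_n^*$ by
\[(1-\beta)C^*_n=V_n-\beta\E_0[V_{n+1}|\F_{t_n}]=:\kappa_n+e_n.\]
Then $0\le e_n\le(1-\beta)\mu_0+\delta^2$, and the claims from date $n$ on are worth $V_n\ge\mu_0$ to the weak type. Since $\bar w^0\ge\mu_0$, \eqref{mart} and Lemma~\ref{disc} give
\begin{equation}\label{Vbound}
V_n\le\bar w^0_{t_n}+B\mathbf 1_{\{n=0\}}+O(\delta^{1/4}).
\end{equation}
Comparing with \eqref{approx}, the top-ups $e_n$ are worth $o(1)$ to the weak type. Their discounted sum is bounded, and its part beyond a horizon $T$ is $O(e^{-rT})$. Up to that horizon the density of $\P_1$ with respect to $\P_0$ is square integrable. By the Cauchy--Schwarz inequality, the top-ups are therefore worth $o(1)$ to the strong type too. So \eqref{approx} also holds for the claims $C_n^*$.

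If $n$ is an exit date, the pause lasts for at least another $\delta^{1/8}-\delta$ units of time, and $\bar w^0=\mu_0$ during it. Discounting \eqref{Vbound} back over this time gives $V_{n+1}\le\mu_0+\delta^2$ for small $\delta$, and hence $V_n=\mu_0$. Also $\E_0[V_{n+1}|\F_{t_n}]>\mu_0$, since with positive probability $n+1$ is not an exit date. Consequently,
\begin{equation}\label{exit}
V_n=\mu_0\quad\text{and}\quad C_n^*<\mu_0\qquad\text{at exit dates.}
\end{equation}

\medskip\noindent{\bf The equilibrium.}
Fix a large constant $J$. As long as all earlier claims have followed $C^*$, the strong type claims $C_n^*$, and Player 2 accepts this claim. The weak type also claims $C^*_n$, except that at exit dates it randomizes between $C_n^*$ and $\mu_0$. It does so in such a way that, given $X$, its probability of still following $C^*$ is $e^{-2(J+j)}$, where $j$ is the largest index with $\rho_j\le t_n$. From the first claim different from $C^*_n$ onwards, the belief is $0$ and Player 2 accepts exactly the claims $c\le\mu_0$. Both types then claim $\mu_0$ at all later dates.

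By Bayes' rule and \eqref{exit}, the belief $\Pi$ after the claim $C_n^*$ is $\pi(Y_{t_n})\ge\pi(b(z))$ if $t_n<\rho$. Otherwise it is
\[\pi(Y_{t_n}+J+j)\ge\pi(b(z)+J-1).\]
These beliefs lie in $(0,1)$, so (B) holds with non-increasing supports.

A departure from $C^*$ gives Player 1 at most $\mu_0$. Following $C^*$ gives the weak type $V_n\ge\mu_0$, with equality at exit dates. It gives the strong type at least $\mu_0+\lambda(S-\mu_0)-o(1)$. Hence Player 1 acts optimally for small $\delta$.

After the claim $C_n^*$, the continuation payoff of Player 2 is $\Pi(\mu_1-U^1)+(1-\Pi)(\mu_0-U^0)$, with $U^i$ given by \eqref{approx}. At date $0$ this is positive for small $\delta$, since \eqref{E1} is strict. At later dates before $\rho$ it is at least $(1-\lambda)\pi(b(z))\Delta-o(1)$, by \eqref{profit}. From $\rho$ on it is at least $\Pi(1-\lambda)\Delta-(1-\Pi)\Delta-o(1)$, which is positive if $J$ is large. Firing thus never helps. After a departure from $C^*$, both players clearly act optimally.

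This proves (b). The Hausdorff convergence follows from (a) and (b), as all payoffs lie in a fixed compact set. Finally, \eqref{E2} with $z=y_0$ says that $u_1-u_0\le G(\ell(y_0))$. Together with \eqref{E1}, this bounds $u_1$ by \eqref{best}, and the construction approaches $P(y_0)$, where the bound is attained.
\end{proof}

\begin{remark}
The best payoff \eqref{best} lies strictly between $S$ and $\mu_1$, and it tends to $\mu_1$ as $p\to1$. As $p\to0$, the inequality $\gamma>0$ forces $\ell(y_0)\to0$, so the payoff tends to $S>\mu_0$. A strong employee can thus earn a premium however rare strong employees are.
\end{remark}

\begin{remark}
The right to revise claims can hurt the strong type. In the equilibrium of \cite{ET} with salaries $c_0=\mu_0$ and $c_1\in(\mu_0,\mu_1)$, firing occurs when $Y$ has fallen by a fixed amount $x$, and $c_1(1-e^{-(\theta-1)x})\ge\mu_0$. The strong type then gets
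\[c_1\big(1-e^{-(\theta+1)x}\big)\ge c_1\big(1-(1-\mu_0/c_1)^{(\theta+1)/(\theta-1)}\big).\]
In the limit $c_1\uparrow\mu_1$, the shortfall from $\mu_1$ is exponentially small in $1/r$. With revisable claims and $\delta\to0$, it is at least $(1-p)(v_0(d)-\mu_0)$ in every PBE, and this is of order $r$.
\end{remark}

\begin{remark}
Theorem~\ref{main} does not describe the payoffs with $u_1<u_0$, which reward poor results. Its proof also uses that claims may be as low as zero, so a positive minimum wage is not covered.
\end{remark}

\section{Extension to many capacities}\label{ext}

We return to a general compact set $\Theta$ and to the original unit of time. Call a pair of strategies a \emph{prior-free equilibrium} if, for every prior on $\Theta$, some belief system makes it a PBE. Non-increasing supports are not required. The payoffs $u(\nu)$ of such an equilibrium do not depend on the prior, and $(\nu-u(\nu))/r$ is the total discounted income that type $\nu$ loses relative to full information. For $\nu>\mu_0$, let $S_r(\nu)$ be the number $S$ in \eqref{d} with $\mu_1=\nu$, and let $\Lambda(\nu)$ be as in \eqref{Lambda}.

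\begin{theorem}\label{many}
Let $\Theta\subset(0,\infty)$ be compact with minimum $\mu_0$, and let $\sigma>0$.
\begin{itemize}
\item[(a)] For fixed $r>0$ and $\nu\in\Theta\setminus\{\mu_0\}$, all prior-free equilibria satisfy $u(\nu)\le S_r(\nu)+O(\sqrt\delta)$. Moreover, $S_r(\nu)=\nu-r\Lambda(\nu)+o(r)$ as $r\to0$.
\item[(b)] Let $\eps>0$. For all sufficiently small $r$, and then all sufficiently small $\delta$, there is a prior-free equilibrium with no firing on the path such that
\[u(\nu)\ge\nu-r(\Lambda(\nu)+\eps)\qquad\text{for all }\nu\in\Theta\text{ with }\nu\ge\mu_0+\eps.\]
\end{itemize}
\end{theorem}

\begin{proof}
The prior concentrated at $\mu_0$ shows that $u(\mu_0)=\mu_0$. Under the prior concentrated at $\nu$ the initial history is relevant, so \eqref{ratio} gives the bound in (a). By \eqref{vprime},
\[\nu-S_r(\nu)=v_1(d)-v_1(0)=\frac{8r}{\omega^2\theta}\,S_r(\nu)\int_0^de^{-x}\sinh\theta x\,dx.\]
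As $r\to0$ we have $\theta\to1$ and $d\to\frac12\log(\nu/\mu_0)$, and the integral tends to $\frac14(\log(\nu/\mu_0)-1+\mu_0/\nu)$. This proves the expansion, uniformly for $\nu\in\Theta$ with $\nu\ge\mu_0+\eps$. We turn to (b).

\medskip\noindent{\bf From menus to equilibria.}
A \emph{plan} consists of a pay process and a possibly infinite terminal time. It begins with an unpaid interval of deterministic length $t^*>0$, during which the revenues are ignored. Its \emph{option value} for type $\nu$ is the largest value obtainable by collecting the pay up to a stopping time, at most the terminal time, and then receiving $\mu_0$. Its \emph{entry value} is $e^{-rt^*}$ times the option value at $t^*$.

Given a finite menu of plans, let $\bar u(\nu)$ be the maximum of $\mu_0$ and the entry values. Suppose that the following holds.
\begin{itemize}
\item[($*$)] If the entry value of a plan for type $\nu$ is at least $\bar u(\nu)-r^2$, then its option value for type $\nu$ never exceeds $\nu-r^2$.
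\end{itemize}
We claim that for small $\delta$ there is then a prior-free equilibrium without firing and with payoffs $\bar u+O(\delta^{1/4})$.

Turn each plan into claims by Lemma~\ref{disc}, and replace the claim at date $0$ by a label in $(0,\mu_0)$ that identifies the plan. Each type either claims $\mu_0$ forever or enters a plan, whichever is best. Plans that nobody enters are removed. Within a plan, each type switches to claiming $\mu_0$ forever when the plan ends, or when this is strictly better than continuing. The latter never happens when the prescribed claim equals $\mu_0$, so switches are visible. Player 2 accepts the claims along the plans, and otherwise exactly the claims $c\le\mu_0$.

Player 1 acts optimally by construction. Entering and then leaving during the unpaid interval yields less than $\mu_0$. So, by Lemma~\ref{disc}, the payoffs are as claimed, and for small $\delta$ a type enters only plans to which ($*$) applies. Along each plan, the continuation payoff of Player 2 is therefore non-negative against every type that enters it.

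Given a prior, use Bayes' rule after claims of positive probability. After other claims, let the belief be concentrated at a fixed entering type if the claim follows a plan, and at $\mu_0$ if it does not. Then Player 2 acts optimally as well, which proves the claim.

\medskip\noindent{\bf The menu.}
From now on, estimates refer to $r\to0$ with $\eps$ fixed, and they are uniform in the types. Put $T=(\log r)^2$ and $\eta=r^{1/5}$.

The \emph{piece rate} reflects $X$ in $[0,T]$, starting at the top, and pays $r$ times the upper regulator. Its value $q$ to type $\nu$ solves $\frac12\sigma^2q''+\nu q'=rq$ with $q'(0)=0$ and $q'(T)=r$. With $s=\sqrt{\nu^2+2r\sigma^2}$, this gives
\begin{gather*}
q'(x)=re^{\nu(T-x)/\sigma^2}\,\frac{\sinh(sx/\sigma^2)}{\sinh(sT/\sigma^2)}\in[0,r],\\
Q(\nu):=q(T)=\frac{\nu+s\coth(sT/\sigma^2)}2=\nu+\frac{r\sigma^2}{2\nu}+o(r).
\end{gather*}
In particular, the value of the piece rate is always $\nu+O(rT)$.

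The \emph{basic plan} is unpaid for the time $r^{-1/2}$, and then pays $1-\sqrt r$ times the piece rate forever. The menu also contains a plan for each $m$ in a finite $\eta$-net of $\Theta\cap[\mu_0+\eps,\infty)$. Plan $m$ has three phases, and all its payments are multiplied by $1-\eps r$.
\begin{enumerate}
\item Nothing is paid for the time $\eps$.
\item The corridor scheme for the pair $(\mu_0,m)$ runs for the time $T$. Let $\zeta\in[S_r(m),m]$ be the final value of $v_1(R)$. The plan ends if the average revenue over this phase is below $(\mu_0+m)/2$.
\item The plan pays $\zeta/Q(m)$ times the piece rate. After the time $r^{-1/2}$, it ends if the average revenue over that time differs from $m$ by more than $2\eta$. Otherwise it continues forever.
\end{enumerate}
In the second phase, $k_*=O(r)$ and $d$ is bounded away from $0$ and $\infty$. The total pay of that phase therefore has $L^2$-norm $O(rT)$ under every type. We will also use that if $|\nu-\nu'|=O(\eta)$, then the density of $\P_\nu$ with respect to $\P_{\nu'}$ over a time $T$ is $1+O(\eta\sqrt T)$ in $L^2(\P_{\nu'})$. Hence
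\begin{equation}\label{close}
\E_\nu[F]-\E_{\nu'}[F]=o(r)
\end{equation}
for every functional $F$ of the second phase with $L^2$-norm $O(rT)$. The same holds conditionally on the past.

\medskip\noindent{\bf Verification of ($*$).}
The basic plan has entry value at least $\nu-O(\sqrt r)$, and its option value is at most
\[\max\{(1-\sqrt r)\nu,\mu_0\}+O(rT).\]
Because of the discount factor $e^{-\sqrt r}$, the entry value can reach $\mu_0-r^2$ only if this maximum equals $(1-\sqrt r)\nu$. So ($*$) holds for the basic plan.

Next, consider plan $m$ and a type with $|\nu-m|\le3\eta$. For the moment, ignore the two tests and the factor $1-\eps r$. We have $Q(\nu)/Q(m)=(\nu/m)(1+o(r))$ and $\zeta=m-O(r)$. So in the third phase the value lies between $\nu-O(rT)$ and $\nu+o(r)$. In the second phase, the value to type $m$ is exactly $v_1(R_t)$. Applying \eqref{close} to the remaining pay of that phase and to $\zeta-m$, we find that the value to type $\nu$ is
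\[(\nu/m)\,v_1(R_t)+o(r).\]
With the factor $1-\eps r$ restored, the value thus always lies in $(\mu_0,\nu-r^2]$. Stopping with the reward $\mu_0$, whether by choice or after a test, can only lower it. Hence ($*$) holds. If moreover $|\nu-m|\le\eta$, the tests end the plan with probability $o(r)$, and so
\begin{equation}\label{lower}
\bar u(\nu)\ge e^{-\eps r}(1-\eps r)\frac\nu mS_r(m)-o(r)=\nu-r\Lambda(\nu)-2\eps r\nu-o(r).
\end{equation}

Finally, let $|\nu-m|>3\eta$, and suppose that the entry value of plan $m$ is at least $\bar u(\nu)-r^2$. Type $\nu$ passes the second test with probability $o(r)$, and its expected pay before that test is $O(\sqrt r)$. The entry value is therefore at most $\mu_0+O(\sqrt r)$. Comparison with the basic plan gives $\nu\le\mu_0+O(\sqrt r)$.

Such a type passes the first test with probability $o(r)$. For a stopping time $\tau$ in the second phase, with time counted from the start of that phase, put
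\[F=\int_0^\tau e^{-rt}dK_t+e^{-r\tau}\mu_0-\mu_0.\]
Since $v_0\ge v_0(0)=\mu_0$, we have $\E_{\mu_0}[F]\le0$, and \eqref{close} gives $\E_\nu[F]\le o(r)$. The entry value is then at most $e^{-\eps r}\mu_0+o(r)<\mu_0-r^2$, a contradiction.

Thus ($*$) holds for the whole menu. Part (b) follows from \eqref{lower}, applied with a smaller $\eps$.
\end{proof}

\end{document}
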